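# How Should Elevators Be Staged?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large elevators should divide a tall building among their trips. We use the start-of-day model of Feng and Redner, with continuous destination heights, and optimize over all schedules. The number $k$ of elevators is fixed, their capacity tends to infinity, and the time to load a full elevator is at most of the order of the travel time. In a uniform building, staging gives no leading-order gain below the critical arrival rate of first-come/first-serve operation. At every higher fixed load $\rho<1$, we find the minimal mean wait to within a factor of $1.3$. As $\rho\to1$, the minimal mean wait in a building of height $F$ with a continuous positive occupancy profile $p$ is asymptotic to $\frac{25}{54}F(\int\sqrt p\,)^2/[k(1-\rho)]$. It is attained by zones that overlap. In this limit, every asymptotically optimal schedule for a uniform building crystallizes: its trips locally tile the time–height plane by L-trominoes, and its waiting times follow a universal two-step distribution.

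## 1. Introduction

Who should board the next elevator? If people board in order of arrival, nearly every large group contains someone bound for a top floor, and the elevator makes much of its climb partly empty. Sorting people by destination removes this waste, but makes them wait for a trip to their part of the building. We ask for the best compromise.

Feng and Redner [1] introduced a minimal model of the morning rush and found the critical arrival rate $\lambda_c$ for first-come/first-serve boarding. They closed by asking whether *staging*, in which trips are restricted to zones, shortens the wait, and how the wait depends on the profile of the building. Other physics studies have concentrated on synchronization [2, 3]. Zoning is standard engineering practice [4], and particular zoning and grouping rules have been compared analytically [5, 6].

The closest results on optimal scheduling come from vehicle routing. The bound on throughput that we use is the radial bound of Haimovich and Rinnooy Kan [7]. Bertsimas and van Ryzin [8] found the heavy-traffic delay for capacitated vehicles in the plane up to a constant factor. Constant-factor guarantees are also known for aggregating Poisson requests on a tree without capacities [9]. These works do not give the optimal constant for elevators or the form of an optimal schedule.

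In this work, we obtain both in the limit of large capacity and heavy load, with a fixed number of elevators and a bounded ratio of loading time to travel time. Our lower bounds apply even to schedules that know all future arrivals. The schedules that attain them use no such knowledge. The best timetable cuts the building into thin bands, and each trip serves two adjacent bands, taking two thirds of its load from the upper one.

The geometric part of the proof has several antecedents. L-shaped tiles, and their mean-distance constant in the lattice case, appear in the work of Wong and Coppersmith on loop networks [10]. Counting the corners of cells goes back to Fejes Tóth's moment theorem [11]. We use the staircase version of this count, which Sriamorn and Xue [12] employed to extend Januszewski's theorem on coverings by triangles [13]. Crystallization in Euclidean location problems is treated in [14]. Here we must also deal with partly filled trips, short trips near the ground, Poisson noise, and queueing for the elevators themselves.

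Section 2 defines the model. In Sec. 3, we prove a geometric inequality for a continuous flow of passengers. In Sec. 4, we treat Poisson arrivals in a uniform building at every fixed load (Theorem 1). Section 5 gives the sharp heavy-load law for a general profile (Theorem 2). In Sec. 6, we show that optimal schedules in a uniform building crystallize (Theorem 3). Section 7 contains concluding remarks.

## 2. Model

We keep the dynamics of [1], but let a dispatcher decide who boards and when.

1. Passenger $i$ enters the lobby at time $s_i\ge0$. These times form a Poisson process of rate $\lambda$.
2. The destinations $y_i\in[0,F]$ are independent, with density $F^{-1}p(y/F)$ and mean $\bar y$. The profile $p$ is continuous and positive on $[0,1]$. The building is *uniform* if $p\equiv1$.
3. There are $k$ elevators of capacity $C$ and unit speed. Each entry or exit takes time $\tau_s$.
4. Trip $j$ starts at time $t_j$ with $1\le n_j\le C$ passengers who have already arrived. It climbs to their highest destination $h_j$, and occupies an elevator for a time $2h_j+2n_j\tau_s\le\Theta:=2F+2C\tau_s$.
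5. A *schedule* is any feasible choice of trips, possibly random and dependent on the future. It is *causal* if it uses only the arrival times and destinations of people who have already arrived.

As in [1], we neglect interfloor traffic and any cost per stop beyond $\tau_s$ per person. Heights are continuous, as in the extreme-value calculations there.

A passenger on trip $j=j(i)$ has *wait* $w_i=t_j-s_i$ and *overshoot* $v_i=h_j-y_i$. The mean wait is

$$W=\limsup_{T\to\infty}\frac1{\lambda T}\,\mathbb E\sum_{s_i\le T}w_i ,$$

and $W_*$ is its infimum over all schedules. Define

$$\rho=\frac{\lambda}{k}\Big(2\tau_s+\frac{2\bar y}{C}\Big),\qquad \sigma=\frac{C\tau_s}{F},\qquad \rho_c=\frac{2\sigma+1}{2\sigma+2}.$$

We will see that $W_*=\infty$ when $\rho>1$. In a uniform building, the critical rate $\lambda_c=k/[2\tau_s+2F/(C+1)]$ of [1] corresponds to the load $\rho_c+O(1/C)$.

## 3. Continuous Passenger Flow

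### 3.1 The tiling

Represent a passenger by the point $z_i=(s_i,y_i)$ and a trip by the point $\zeta_j=(t_j,h_j)$. The trip can carry the passenger only if $z_i\le\zeta_j$ in both coordinates. Near saturation, trips must be almost full and overshoots must be small. This suggests cutting the plane into pieces of equal area so as to minimize the product of mean wait and mean overshoot.

For rectangles of area 3, this product is $3/4$. The tromino

$$L=\big([0,2]\times[0,1]\big)\cup\big([0,1]\times[0,2]\big)$$

does better. Both coordinates have mean $5/6$ on $L$, so the product is $25/36$. The sets $\zeta-L$ tile the plane as $\zeta$ runs over the lattice

$$\Lambda=\{(m,n)\in\mathbb Z^2:\ m\equiv n \pmod 3\}.$$

```
height ^   a a . b b . c c .
       |   . a d d b e e c .
       |   . f f d g g e h h
       |   . . f . . g . . h
       +----------------------> time
```
*Figure 1. Passengers in squares with the same letter share a trip, located at the upper right corner of their tile.*

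The next two lemmas show that no arrangement improves on this one.

### 3.2 A single trip

A *staircase with $q$ notches* is a union of $q+1$ rectangles $[0,u_m]\times[0,v_m]$, none of which contains another. The notches are its reflex vertices. Set

$$J(S)=\int_S\max\big(\tfrac52-u-v,\,-\tfrac52\big)\,du\,dv .$$

**Lemma 1.** *A staircase with $q$ notches satisfies $J(S)\le(19+q)/8$. If the deficit in this inequality tends to zero along a sequence of staircases, then eventually $q=1$, and the vertices converge to those of $L$.*

*Proof.* Put $r=5/2$. The positive part of the integrand has integral $r^3/6=125/48<21/8$ over the quadrant. This settles $q\ge2$, with a fixed deficit.

For $q\le1$, replace $S$ by $S'=S\cap[0,r]^2$. This does not decrease $J$, creates no notch, and makes the cutoff at $-5/2$ inactive. Write $S'$ as the union of two rectangles with $u_1\ge u_2$ and $v_1\le v_2$. Integration gives

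$$6J(S')=r^3-\sum_{m=1}^5d_m^3,\qquad d=(r-u_1,\ u_1+v_1-r,\ r-u_2-v_1,\ u_2+v_2-r,\ r-v_2).$$

The $d_m$ sum to $r$. Also $d_1\ge0$, and any two consecutive terms have a nonnegative sum.

Whenever $d_m<0$, replace $(d_{m-1},d_m)$ by $(d_{m-1}+d_m,0)$. These pairs are disjoint, and the replacement does not increase the sum of cubes. Convexity then gives $\sum d_m^3\ge r^3/25$, with equality only if every $d_m=1/2$. Hence $J(S')\le5/2$, with equality only for $S'=L$.

For a rectangle, $d_2$ and $d_3$ cancel. The same argument with three terms gives $J\le\frac89\cdot\frac{125}{48}<\frac{19}8$.

Finally, the parameters of $S'$ range over a compact set, so a vanishing deficit forces $S'\to L$. Then $S'$ does not reach the far sides of $[0,r]^2$, and so $S=S'$. ∎

### 3.3 Many trips

Take finitely many points $\zeta_j=(t_j,h_j)$ in a rectangle $R=[0,X]\times[0,H]$. Let $g(h)=\min(h,5/6)$. For $z=(s,y)\in R$, define

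$$\phi_j(z)=\tfrac53+g(h_j)-(t_j-s)-(h_j-y),\qquad \phi(z)=\max\Big(-\tfrac52,\ \max_{j:\,z\le\zeta_j}\phi_j(z)\Big).\tag{1}$$

Order the points by increasing $t_j+h_j-g(h_j)$. Let $Q_j=[0,t_j]\times[0,h_j]$ and $U_j=\bigcup_{l\le j}Q_l$, and call $S_j=Q_j\setminus U_{j-1}$ the *cell* of $j$. On $S_j$ we have $\phi=\max(\phi_j,-5/2)$. Outside all cells, $\phi<0$.

Up to its boundary, $\zeta_j-S_j$ is empty or a staircase. The notches of $S_j$ are the outer corners of $U_{j-1}$ that lie in the interior of $Q_j$. Each is a point $\zeta_l$, and each becomes an interior point of $U_j$. Therefore *no point is a notch of two cells*.

With $\kappa(h)=\min(h,1/8)$, define

$$\Delta_j=3g(h_j)-\kappa(h_j)+\sum_{\text{notches }\zeta_l\text{ of }S_j}\kappa(h_l)-\int_{S_j}\phi .$$

**Lemma 2.** *Every $\Delta_j$ is nonnegative, and*

$$\int_R\phi+\sum_j\Delta_j\le3\sum_jg(h_j).\tag{2}$$

*Proof.* Inequality (2) follows by summation, because each point is a notch at most once. To show that $\Delta_j\ge0$, write $h=h_j$.

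Suppose first that $h\le5/4$. Integrating the positive part of $\phi_j$ along horizontal lines gives

$$\int_{S_j}\phi\le f(h):=\tfrac12\int_0^h\big(\tfrac53+g(h)-v\big)^2dv .$$

On $[0,5/6]$, the function $f(h)=[(5/3+h)^3-(5/3)^3]/6$ is convex. At $h=0,\frac18,\frac56$ it is at most $0,\ 0.19,\ 1.84$. The function $3g-\kappa$ equals $0,\frac14,\frac{19}8$ at these points and is linear between them. On $[5/6,5/4]$, we have $f\le f(5/4)=\frac78\cdot\frac{125}{48}<\frac{19}8$. Thus $f\le3g-\kappa$ throughout.

Now suppose that $h>5/4$, so that $3g(h)-\kappa(h)=19/8$. Call a notch *low* if its height is below $1/8$. If there are low notches, let $h'$ be the greatest of their heights, and remove the part of $S_j$ below $h'$. On that part $h-y>9/8$, so each horizontal line contributes at most $\frac12(11/8)^2<1$. The removed part therefore contributes at most $h'=\kappa(h')$.

What remains is a staircase whose $q$ notches each have $\kappa=1/8$. By Lemma 1, it contributes at most $(19+q)/8$. ∎

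## 4. Uniform Building

**Theorem 1.** *Let $p\equiv1$. Fix $k$, $\sigma$ and $\rho\in(0,1)$, and let $C\to\infty$.*

*(a) If $\rho<\rho_c$, then $W_*\sim F/(k-2\lambda\tau_s)$. This is attained by equally spaced departures without staging.*

*(b) If $\rho\ge\rho_c$, then*

$$\frac{25}{54}-o(1)\ \le\ \frac{k(1-\rho)}F\,W_*\ \le\ \frac35+o(1),$$

*and a causal schedule with disjoint zones achieves the upper bound. The error in the lower bound is $O(C^{-1/4})$, uniformly in $k$, $\sigma$ and $\rho\in[\rho_c,1)$.*

### 4.1 The empty-seat budget

This subsection applies to any profile. Consider a schedule with $W<\infty$. A passenger who arrived before $(1-\xi)T$ and is still waiting at time $T$ has waited at least $\xi T$. Hence the expected number waiting at time $T$ is at most $\xi\lambda T+O(1/\xi)$ for every $\xi>0$, and so it is $o(T)$.

The total distance climbed by empty seats is

$$\mathcal E=\sum_{t_j\le T}\Big[(C-n_j)h_j+\sum_{i:\,j(i)=j}v_i\Big].\tag{3}$$

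The duration of trip $j$ equals $\sum_{j(i)=j}(2\tau_s+2y_i/C)$ plus $2/C$ times the bracket in (3). These durations sum to at most $k(T+\Theta)$. Consequently,

$$\mathbb E\,\mathcal E\le\lambda Te+o(T),\qquad e:=\frac{Ck(1-\rho)}{2\lambda}=(C\tau_s+\bar y)\frac{1-\rho}{\rho}.\tag{4}$$

In particular, $\rho\le1$. For $\rho<1$, the natural units of time and height are

$$a=\frac59\,\frac F{k(1-\rho)},\qquad b=\frac65\,e,\qquad\text{for which}\qquad \frac{\lambda ab}F=\frac C3.\tag{5}$$

### 4.2 Fluctuations

The function $\phi$ depends on the arrivals through the schedule. We therefore need to compare sums with integrals uniformly over a class of functions.

**Lemma 3.** *Let $\{z_i\}$ be a Poisson process on $R=[0,X]\times[0,H]$, where $X,H\ge1$, with intensity between $(1-\omega)\mu$ and $\mu\ge1$. Then*

$$\mathbb E\sup_\phi\Big[\frac1\mu\sum_i\phi(z_i)-\int_R\phi\Big]\le K(\mu^{-1/4}+\omega)|R|$$

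*with an absolute constant $K$. The supremum is over functions with $|\phi|\le5/2$ for which $\phi(s,y)-s-y$ is nonincreasing in each variable.*

*Proof.* Divide $R$ into congruent boxes $B$ with sides between $d/2$ and $d=\mu^{-1/4}$. If $N_B$ is the number of points in $B$, the Poisson variance gives

$$\mathbb E D\le(2d+\omega)|R|,\qquad D:=\sum_B\big|N_B/\mu-|B|\big|.\tag{6}$$

Now $\mu^{-1}\sum\phi(z_i)\le\sum_B|B|\sup_B\phi+\frac52D$. If $B^-$ is the lower left diagonal neighbor of $B$, monotonicity gives $\sup_B\phi\le\inf_{B^-}\phi+4d$. The boxes along the boundary have total area $O(d|R|)$. Summation finishes the proof. ∎

The function (1) belongs to this class.

### 4.3 The lower bounds

For part (b), measure time in units of $a$ and height in units of $b$. The passengers who arrive by time $T$ then have intensity $\mu=C/3$ in $R=[0,T/a]\times[0,F/b]$. The condition $\rho\ge\rho_c$ means that $e\le F/2$, so $F/b>1$.

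Form $\phi$ from the trips that start by time $T$. A passenger on trip $j$ satisfies

$$w_i+v_i=\tfrac53+g(h_j)-\phi_j(z_i).$$

Each of the $C-n_j$ unused seats contributes $h_j\ge g(h_j)$ to $\mathcal E$. Every trip therefore supplies $Cg(h_j)=3\mu g(h_j)$, *whatever its occupancy*. Lemma 2 yields

$$\sum_iw_i+\mathcal E\ \ge\ \sum_i\Big[\tfrac53-\phi(z_i)\Big]+\mu\int_R\phi+\Gamma,\tag{7}$$

where $i$ runs over the passengers served by time $T$, and

$$\Gamma=\mu\sum_j\Delta_j+\sum_i\big[\phi(z_i)-\phi_{j(i)}(z_i)\big]\tag{8}$$

is a sum of nonnegative terms.

Take expectations in (7) and divide by $\lambda T=\mu|R|$. Unserved passengers contribute nothing as $T\to\infty$. By (4) and Lemma 3,

$$\frac Wa+\frac56\ \ge\ \frac53-O(C^{-1/4}).$$

Since $\frac56a=\frac{25}{54}F/[k(1-\rho)]$, this is the lower bound in (b).

For part (a), use $P_0=2F/(k-2\lambda\tau_s)$ as the unit of time and $F$ as the unit of height. The intensity is now $\lambda P_0$, a fixed multiple of $C$. The bound on the total trip duration gives $\mathbb E\sum_jh_j\le(1+o(1))|R|$ as $T\to\infty$. Apply Lemma 3 to

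$$\psi(z)=\max\Big(0,\ \max_{j:\,z\le\zeta_j}(1-t_j+s)\Big).$$

We have $w_i\ge1-\psi(z_i)$ and $\int_R\psi\le\frac12\sum_jh_j$. Hence $W\ge(\frac12-o(1))P_0$, as claimed.

### 4.4 Disjoint zones

Fix a small $\eta>0$, and put $\lambda'=(1+\eta)\lambda$ and $\rho'=(1+\eta)\rho$. Suppose that a zone is served once every $P$ time units, in order of arrival, with a quota of at least $1+\eta$ times its mean arrivals per period.

The number left behind obeys $Q'=(Q+A-q)_+$, where $A$ is Poisson and $q$ is the quota. Kingman's bound [15] states that $\mathbb EQ\le\operatorname{Var}A/[2(q-\mathbb EA)]$, which is at most $1/(2\eta)$. With a bounded number of zones and $\lambda P\to\infty$, the mean wait is therefore $(\frac12+o(1))P$.

For (a), use one zone with $P=(2F+2\tau_s)/(k-2\lambda'\tau_s)$ and quota $\lceil\lambda'P\rceil$. This quota is at most $C$ when $\rho'<\rho_c$ and $C$ is large. A trip lasts at most $kP$, so the elevators can depart in rotation.

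For (b), take $P=\frac65F/[k(1-\rho')]$ and $x=\lambda'P/C>1$. Let $\theta$ be the fractional part of $x$. Starting from the roof, cut $\lfloor x\rfloor$ zones of height $F/x$, each with quota $C$. The remaining bottom zone has quota $\lceil\theta C\rceil$. One trip to every zone takes a total time of at most

$$F\Big[x+1+\frac{\theta(1-\theta)}x\Big]+2\tau_s(Cx+1)=k\rho'P+F\Big[1+\frac{\theta(1-\theta)}x\Big]+2\tau_s .$$

We have $\theta(1-\theta)/x\le\theta(1-\theta)/(1+\theta)\le3-2\sqrt2<1/5$ and $\tau_s=o(F)$. The tour therefore fits into a time $kP$. Let all elevators follow this timetable, with successive offsets $P$. Letting $\eta\to0$ completes the proof of Theorem 1. ∎

When $\rho$ is close to 1, $x$ is large, and the same construction brings the constant $3/5$ down toward $1/2$. To go below $1/2$, we let the zones overlap.

## 5. Building of Arbitrary Profile

**Theorem 2.** *Fix $k$ and a continuous positive profile $p$. Let $C\to\infty$ and $\rho\uparrow1$ at arbitrary relative rates, with $\sigma$ bounded. Then*

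$$W_*\sim\frac{25}{54}\,\frac{F\,I^2}{k(1-\rho)},\qquad I=\int_0^1\sqrt{p(x)}\,dx,\tag{9}$$

*and causal schedules attain this asymptotic value.*

The right side of (9) is $\frac56aI^2$. Rescale time and height so that $F=1$, and put $\epsilon=1-\rho$. Then $\Theta=O(1)$, $\lambda\asymp C$, $a\asymp1/\epsilon$ and $b\asymp\epsilon$.

Cut the building into $G$ slabs of equal height, and let $p_\alpha$ be the maximum of $p$ on slab $\alpha$. On that slab $p\ge(1-\omega)p_\alpha$, where $\omega\to0$ as $G\to\infty$. Introduce the local units

$$a_\alpha=\frac{aI}{\sqrt{p_\alpha}},\qquad b_\alpha=\frac b{I\sqrt{p_\alpha}}.$$

They satisfy $\lambda p_\alpha a_\alpha b_\alpha=C/3$, and the ratio $a_\alpha/b_\alpha=aI^2/b$ is the same in all slabs. Below, $o(\cdot)$ refers to the limit at fixed $G$. Constants in $O(\cdot)$ are independent of $G$ unless marked.

### 5.1 The lower bound

Let $\mathcal E_\alpha$ be the distance climbed by empty seats inside slab $\alpha$, so that $\mathcal E=\sum_\alpha\mathcal E_\alpha$. Let $\mathcal W_\alpha$ be the total wait of the served passengers bound for that slab.

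Work in local units, measuring height from the bottom of the slab. Form $\phi$ from the trips whose top lies in the slab. Each contributes exactly the bracket in (3) to $\mathcal E_\alpha$, provided that only passengers for this slab are counted as on board.

Any other served passenger for this slab rides on a trip that climbs beyond it, and leaves an empty seat up to the ceiling of the slab. If that distance is at least $25/6$, it pays for the term $\frac53-\phi(z_i)$ in (7). The passengers who are closer to the ceiling form a fraction $o(1)$, since the scaled height of the slab diverges.

The derivation of (7), followed by Lemma 3, thus gives, for large $T$,

$$\mathbb E\Big[\frac{\mathcal W_\alpha}{a_\alpha}+\frac{\mathcal E_\alpha}{b_\alpha}\Big]\ge\Big(\frac53-O(\omega)-o(1)\Big)\frac{\lambda Tp_\alpha}G .$$

Multiply by $a_\alpha$, sum over the slabs, and use (4). The result is

$$W+\tfrac56aI^2\ge\big(\tfrac53-O(\omega)-o(1)\big)aI^2 .$$

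Letting $G\to\infty$ proves the lower bound in (9).

### 5.2 Overlapping zones

Fix $\delta\in(0,1)$, and then take $G$ large. Divide slab $\alpha$ into $n=n_\alpha=\lceil(1+\delta)/(Gb_\alpha)\rceil$ bands of equal probability, numbered upward. Put $\eta=C^{-1/3}$, and let $P=P_\alpha$ be the time in which one band receives $(1+\eta)C$ passengers on average. Up to factors $1+O(\omega)+o(1)$,

$$\text{band height}=\frac{b_\alpha}{1+\delta},\qquad \frac P3=(1+\delta)a_\alpha .\tag{10}$$

The schedule has four rules.

1. For $l=1,\dots,n+1$, level $l$ of the slab *closes* at the times $\frac P3(l+l/n)+P\mathbb Z$. Its *tile* consists of the passengers in bands $l$ and $l-1$ of the slab who belong to no earlier tile. Simultaneous closings are processed in a fixed order.
2. If $2\le l\le n$ and the tile has at least $C$ passengers, its first $C$ arrivals are released as a batch. All other passengers of a closed tile enter a *pool*.
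3. The pool is sorted into $Z=\lceil\sqrt{\eta+\epsilon}/\epsilon\rceil$ disjoint zones of height $1/Z$. Whenever a zone holds at least $C$ people, the first $C$ are released as a batch.
4. Free elevators take the released batches in order of release.

The schedule is causal. For convenience, we complete the tiles cut by time zero with fictitious Poisson passengers.

An interior tile covers band $l$ for a time $\frac P3(2-\frac1n)$ and band $l-1$ for a time $\frac P3(1+\frac1n)$. It is thus a slightly deformed tromino, and its occupancy $N$ is Poisson with mean $(1+\eta)C$. Different tiles are independent. By (10), the mean wait until one's tile closes is

$$\big(1+O(\omega)+o(1)\big)(1+\delta)\,\tfrac56aI^2.\tag{11}$$

By Chebyshev's inequality, an interior tile sends on average at most $\mathbb E(N-C)_++C\,\mathbb P(N<C)=O(\eta C)$ people to the pool. Including the end levels, the pooled fraction is $O_G(\eta+\epsilon)$. Our choice of $Z$ gives

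$$Z\to\infty,\qquad Z=o(1/\epsilon),\qquad(\eta+\epsilon)/Z=o(\epsilon).\tag{12}$$

The pool holds fewer than $ZC$ people, and each of its zones is fed at a positive rate. It therefore adds at most $ZC/\lambda=o(1/\epsilon)$ to the mean wait. It remains to bound the time for which released batches wait for an elevator.

### 5.3 The queue of batches

For a passenger released directly at level $l$, let $\hat y_i$ be the ceiling of band $l$. For a pooled passenger, let it be the ceiling of the pool zone. Charge the passenger $2\tau_s+2\hat y_i/C$. Every batch is full, so its trip lasts no longer than the sum of its charges.

By (10) and (12), the mean of $\hat y_i-y_i$ is at most $(1+O(\omega)+o(1))\,e/(1+\delta)$. For large $G$, charge thus accrues at a mean rate of at most

$$k\rho+\frac{2\lambda}C\Big(1-\frac\delta2\Big)e=k-\frac{k\delta\epsilon}2.\tag{13}$$

Let $Y$ be the total charge of a tile located at height $y$. All its passengers have $\hat y_i=y+o(1)$, uniformly, so $Y=(N/C)(2\sigma+2y+o(1))$. Hence

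$$\beta:=\max_{\text{tiles}}\|Y-\mathbb EY\|_4=o(1).$$

Moreover, $\mathbb EY=2\sigma+2y+o(1)$ for interior tiles, and $\mathbb EY=O(1)$ for end tiles.

The shift $l/n$ in rule 1 spreads these charges evenly in time. During each third of a period, the closings in one slab have spacing $P/n$, apart from $O(1)$ exceptions at the ends. An interval of length $\ell\le P$ thus contains $n\ell/P+O(1)$ of them. The mean charges of the interior tiles of one slab differ by at most $2/G+o(1)$.

By periodicity, the mean charge from one slab in *any* interval differs from its long-run share by $O(n/G)+o(n)$. Since $\sum_\alpha n_\alpha=O(1/\epsilon)$, the mean charge from all slabs in an interval of length $\ell$ is at most

$$\Big(k-\frac{k\delta\epsilon}2\Big)\ell+O\Big(\frac1{G\epsilon}\Big)+o\Big(\frac1\epsilon\Big).\tag{14}$$

Such an interval contains $O_G(\ell+1)$ closings.

Let $V$ be the unfinished trip time of all released batches. It decreases at rate $k$ whenever $V>k\Theta$. The work released by a run of consecutive closings is at most their total charge plus the charge previously held in the pool, which is at most $Z\Theta$.

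Just before any given closing, list the earlier tiles in reverse order, and let $M_m$ be the sum of the first $m$ centered charges. Looking back to the last time at which $V\le k\Theta$ and using (14), we obtain

$$V\le(k+Z)\Theta+O\Big(\frac1{G\epsilon}\Big)+o\Big(\frac1\epsilon\Big)+\sup_{m\ge0}\,(M_m-c\,\epsilon m),$$

where $c>0$ is independent of $C$ and $\epsilon$. By the Appendix, the supremum has mean $O(\beta^2/(c\epsilon))=o(1/\epsilon)$. Therefore

$$\mathbb EV\le O\big(1/(G\epsilon)\big)+o(1/\epsilon).\tag{15}$$

A tile meets at most two pool zones, so its closing releases at most $B=N/C+3$ batches. Each waits at most $(V+B\Theta)/k$. Here $V$ depends only on earlier tiles and is independent of $B$, and $\mathbb EB^2=O(1)$. Closings occur at rate $(1+o(1))\lambda/C$. The mean wait per passenger after release is thus $O(\mathbb EV+1)$.

Add this wait and the wait in the pool to (11), and use (15). Letting $G\to\infty$ and then $\delta\to0$ proves Theorem 2. ∎

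## 6. Crystallization

We now show that the pattern of Fig. 1 is forced on every asymptotically optimal schedule.

**Theorem 3.** *Let $p\equiv1$. In the limit of Theorem 2, take any sequence of schedules with $W\sim W_*$, and let $T$ grow sufficiently fast along the sequence.*

*(a) The empirical distribution of $(w_i/a,\,v_i/b)$ over the passengers with $s_i\le T$ converges weakly, in probability, to the uniform distribution on $L$. In particular, $w_i/a$ has limiting density*

$$\tfrac23\ \text{ on }[0,1],\qquad\tfrac13\ \text{ on }[1,2].$$

*(b) One can discard trips that carry a vanishing fraction of the passengers so that the following holds. Seen from a uniformly random point of $R=[0,T/a]\times[0,F/b]$, the remaining points $(t_j/a,\,h_j/b)$ converge in distribution, as a point process, to a uniformly translated copy of $\Lambda$.*

### 6.1 The shape of a typical trip

Use the scaled units of Sec. 4.3, and give each passenger mass $1/\mu$. Call a nonnegative quantity *negligible* if its mean is $o(|R|)$.

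Since $W/a\to5/6$, inequality (7) shows that $\Gamma/\mu$ is negligible. Choose $\gamma\to0$ so slowly that $\Gamma/(\gamma\mu)$ is also negligible. Call trip $j$ *regular* if $h_j\ge3$ and $\Delta_j\le\gamma$.

By (8), the number of trips with $\Delta_j>\gamma$ is negligible, and each carries mass at most 3. Trips with $h_j<3$ carry negligible mass because $F/b\to\infty$. Regular trips therefore carry all but a negligible mass. Their expected number is consequently at least $(1-o(1))|R|/3$.

For a regular trip, the staircase that remains in the last step of the proof of Lemma 2 has deficit at most $\gamma$. By Lemma 1, its vertices are within $o(1)$ of those of $\zeta_j-L$, uniformly in $j$. As $h_j\ge3$, it does not reach down to height $1/8$, so nothing was removed from the cell.

The regular cells are thus near-trominoes of area $3+o(1)$. They are disjoint, so they cover all but a negligible part of $R$.

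### 6.2 The waiting-time distribution

The discrepancy $D$ in (6) is negligible, and its boxes have vanishing diameter. Hence all but a negligible mass of passengers lie in regular cells. For the same reason, the empirical distribution of $\zeta_j-z_i$, over $z_i\in S_j$ with $j$ regular, tends to the uniform distribution on $L$. To prove (a), we must show that these passengers actually ride on trip $j$.

By (8) and Sec. 6.1, all but a negligible mass of them ride on a regular trip $l$ with $0\le\phi_j(z_i)-\phi_l(z_i)\le\gamma$. This difference equals $(t_l+h_l)-(t_j+h_j)$.

Fix $\xi\in(0,1)$, and suppose that $\zeta_j-z_i\in[0,2-\xi]^2$. Since $z_i\le\zeta_l$, we get

$$\zeta_l-\zeta_j=(x,-x)+o(1)\qquad\text{with }|x|\le2-\xi .$$

But $L$ and $L+(x,-x)$ share a square of side $\min(1,2-|x|)\ge\xi$. Distinct cells are disjoint, so $l=j$. Letting $\xi\to0$ proves (a).

### 6.3 The lattice

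Keep only the regular trips. Their points are uniformly separated, so the point processes in (b) are tight. Both sides of $R$ diverge, so every subsequential limit is translation invariant. By Sec. 6.1, the sets $\zeta-L$ attached to the limiting points tile the plane almost surely. After a reflection, it remains to show that every tiling by translates of $L$ uses a coset of $\Lambda$.

Suppose that $L$ belongs to the tiling. Its notch at $(1,1)$ leaves a northeast quadrant free. Only the vertex $(0,0)$ of another tile fits there, so $L+(1,1)$ belongs to the tiling. These two tiles leave a southeast quadrant free at $(2,1)$. Only the vertex $(0,2)$ fits there, so $L+(2,-1)$ belongs to the tiling. By symmetry, so does $L+(-1,2)$.

The vectors $(2,-1)$ and $(-1,2)$ generate $\Lambda$. Starting from any tile and iterating, we therefore cover a translate of the cone that they span, using tiles from one coset. Any two translates of this cone have overlapping interiors, so all tiles lie in the same coset. Translation invariance makes this coset uniformly distributed, which proves (b). ∎

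## 7. Concluding Comments

For large elevators in a uniform building, the critical rate of [1] marks the point where staging starts to matter. Below it, regular unstaged departures are optimal to leading order. Above it, staging keeps the wait finite up to $\rho=1$. Near saturation, overlapping zones reduce the wait of the disjoint-zone timetable by the factor $25/27$, and no schedule does better. Rides take a time $O(F)$, so (9) also gives the minimal mean total travel time.

In our schedules, the elevators rotate among the zones. This is important. If two elevators are each confined to half of the building and board in order of arrival, a full upper elevator climbs on average to $\frac F2(1+\frac C{C+1})$. This exceeds the unstaged value $FC/(C+1)$, so that arrangement saturates below $\lambda_c$.

Theorem 2 also addresses the question of the best profile. Near saturation, a building with floor area $A(y)$ and total area $\mathcal A$ enters only through $\bar y$ and $FI^2=(\int\sqrt A\,)^2/\mathcal A$. At a fixed height, tapering reduces both. If instead $\mathcal A$ is fixed and $A\le A_0$, then $\bar y\ge\mathcal A/(2A_0)$ and $FI^2\ge\mathcal A/A_0$. The untapered building of cross-section $A_0$ attains both bounds.

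Our results are asymptotic in $C$, and the error estimates are not small for an elevator that holds twenty people. We have not determined the heavy-load constant at fixed $C$, or the exact constant at a fixed load between $\rho_c$ and 1. It would also be worthwhile to learn how the optimal tile changes when every stop carries a fixed door time.

## Appendix. A maximal inequality

Let $M_m$ be the partial sums of independent centered variables whose $L^4$ norms are at most $\beta$, and let $\nu>0$. We show that

$$\mathbb E\sup_{m\ge0}\,(M_m-\nu m)=O(\beta^2/\nu).$$

Since $\mathbb EM_m^4\le3m^2\beta^4$, Doob's inequality gives $\|M_m^*\|_4=O(\beta\sqrt m)$ for $M_m^*=\max_{l\le2m}|M_l|$. The supremum is at most the sum of $(M_m^*-\nu m)_+$ over $m=1,2,4,\dots$. Using $(x-y)_+\le\min(x,x^4/y^3)$ for $x\ge0$ and $y>0$, each term has mean

$$O\Big(\min\Big\{\beta\sqrt m,\ \frac{\beta^4}{\nu^3m}\Big\}\Big).$$

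Use the first bound for $m\le(\beta/\nu)^2$ and the second for larger $m$. Both geometric sums are $O(\beta^2/\nu)$.
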